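\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dynamics of a Continuous Attractor Network\\ from One Gaussian Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main results of Fung, Wong and Wu on the continuous attractor neural network on the line with Gaussian interactions and subcritical divisive inhibition. One identity for displaced bumps yields the whole interaction matrix and its spectrum, and hence the neutral linear stability of the bump. Together with one first moment, it also yields the master equations of the linearized dynamics for smooth, rapidly decaying states. The known formulas for the maximum tracking speed and the reaction time follow in the first-order truncation. We also prove that the speed formula does not extend to the full network: for a network started from its bump and driven by a weak Gaussian stimulus, the leading constant is $\sqrt{3/e}$ instead of $2/\sqrt e$.
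\end{abstract}

A recurrent network whose interactions are invariant under translation can store a continuous quantity as the position of a bump of activity~\cite{Amari,BenYishai,Zhang}. In such a continuous attractor neural network (CANN), a displacement of the bump meets no restoring force, so even a weak stimulus can steer it.

Fung, Wong and Wu~\cite{FWW,FWW2} made this picture quantitative for a solvable model. Their Letter~\cite{FWW} has no numbered theorem. Its main result consists of the spectrum of the linearized network and the master equations for the shape and position of the bump, from which the tracking laws are obtained by truncation. The derivation has two substantial steps. The matrix elements of the interaction are evaluated as double integrals of pairs of Hermite functions. The velocity of the bump is then extracted by combining infinitely many mode equations with double-factorial weights.

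In this Letter we remove both steps. The first is replaced by applying the interaction to a displaced bump, and the second by multiplying the field equation by $x$ and integrating. Theorems~\ref{th:spec} and~\ref{th:master} recover the result for all modes and for the whole range of inhibition considered in~\cite{FWW}. We then derive the tracking laws. Finally, Proposition~\ref{pr:full}, which is not needed for the rest, compares them with the full nonlinear network.

The synaptic input $U(x,t)$, $x\in\mathbb R$, obeys
\begin{equation}
\tau\partial_tU=-U+I_{\rm ext}
+\frac{\rho J}{\sqrt{2\pi}\,a}\,
\frac{\int e^{-(x-x')^2/2a^2}U(x',t)^2\,dx'}{1+k\rho\int U(x',t)^2\,dx'} .
\end{equation}
Here $\tau$ is the time constant, $\rho$ the neural density, $J$ and $a$ the strength and range of the interactions, and $k$ the strength of inhibition. All are positive, and we assume throughout that $k<k_c=\rho J^2/(8\sqrt{2\pi}\,a)$. Put
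\[
\kappa=\sqrt{1-k/k_c}\in(0,1),\qquad U_0=\frac{(1+\kappa)J}{4\sqrt\pi\,ak}.
\]
We measure $x$ in units of $a$, $t$ in units of $\tau$, and $U$ and $I_{\rm ext}$ in units of $U_0$. On $L^2(\mathbb R)$ we use the inner product $\ip fh=(2\pi)^{-1/2}\int fh\,dx$ and its norm. Since $\rho JU_0=2\sqrt2/(1-\kappa)$ and $\sqrt{2\pi}\,ak\rho U_0^2=(1+\kappa)/(1-\kappa)$, the model becomes
\begin{equation}
\partial_tU=-U+\Phi(U)+I_{\rm ext},\qquad
\Phi(U)=\frac{2\sqrt2\,K*U^2}{1-\kappa+(1+\kappa)\|U\|^2},
\label{eq:model}
\end{equation}
where $K$ is the standard normal density.

We begin with the network without a stimulus. Let $G_z(x)=e^{-(x-z)^2/4}$ and $G=G_0$. Since $G_z^2=\sqrt{2\pi}\,K(\cdot-z)$ and variances add under convolution,
\begin{equation}
\|G_z\|=1,\qquad \sqrt2\,K*G_z^2=G_z .
\label{eq:bump}
\end{equation}
Thus every $G_z$ is stationary, and by translation it suffices to study $G$. Linearizing there gives $\partial_tf=(F-1)f$, where
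\begin{equation}
Ff=\Phi'(G)f=2\sqrt2\,K*(Gf)-(1+\kappa)\ip Gf\,G .
\label{eq:F}
\end{equation}
The distortion modes are the harmonic oscillator wave functions $v_n=G\,\mathrm{He}_n/\sqrt{n!}$, where $\mathrm{He}_n$ are the probabilists' Hermite polynomials. They form an orthonormal basis, with $v_0=G$ and $v_1=xG$. Their generating function is a multiple of a displaced bump:
\begin{equation}
E_w=\sum_{n\ge0}\frac{w^n}{\sqrt{n!}}\,v_n=G\,e^{wx-w^2/2}=e^{w^2/2}G_{2w}.
\label{eq:gen}
\end{equation}
The key observation is that $GE_w=G_w^2$. The two integrals in $FE_w$ are therefore exactly those in Eq.~\eqref{eq:bump}, and
\begin{equation}
\boxed{\,FE_w=2G_w-(1+\kappa)G.\,}
\label{eq:key}
\end{equation}
Write $G_w=e^{-w^2/8}E_{w/2}$ and compare the coefficients of $w^{n+2r}v_n$. This gives all the matrix elements $F_{nm}=\ip{v_n}{Fv_m}$ at once:
\begin{equation}
F_{00}=1-\kappa,\qquad
F_{n,n+2r}=\sqrt{\frac{(n+2r)!}{n!}}\,\frac{(-1)^r}{2^{n+3r-1}\,r!}
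\quad(n,r\ge0,\ n+r>0),
\label{eq:matrix}
\end{equation}
and all others vanish. The matrix is triangular, which leads to the first result (see Appendix).

\begin{theorem}\label{th:spec}
The nonzero spectrum of $F$ on $L^2(\mathbb R)$, counted with algebraic multiplicity, is
\[
\lambda_0=1-\kappa,\qquad \lambda_n=2^{1-n}\quad(n\ge1).
\]
Eigenfunctions for $\lambda_0,\dots,\lambda_3$ are
\[
v_0,\qquad v_1,\qquad v_0/\sqrt2+(1-2\kappa)v_2,\qquad v_1+\sqrt6\,v_3 .
\]
The neutral shift mode $v_1$ has a closed invariant complement $X$, and for each $0<\gamma<\min(\kappa,1/2)$ there is a constant $C$ such that
\begin{equation}
\|e^{t(F-1)}f\|\le Ce^{-\gamma t}\|f\|\qquad(f\in X,\ t\ge0).
\label{eq:decay}
\end{equation}
\end{theorem}

We now switch on a stimulus and pass to a frame centered at a moving point $z(t)$. Write $U(x+z(t),t)=G(x)+f(x,t)$ and $I(x,t)=I_{\rm ext}(x+z(t),t)$. Then Eq.~\eqref{eq:model} reads
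\begin{equation}
\partial_tf=(F-1)f+\dot z\,(G+f)'+I+N(f),
\label{eq:frame}
\end{equation}
where $N(f)=\Phi(G+f)-G-Ff$. The map $\Phi$ is a bounded quadratic map on $L^2$ divided by a smooth positive function, so $\|N(f)\|=O(\|f\|^2)$. The \emph{linearized dynamics}, used in~\cite{FWW} for weak stimuli, is Eq.~\eqref{eq:frame} without $N$. Set $a_n=\ip{v_n}f$ and $I_n=\ip{v_n}I$. The coefficients in~\cite{FWW} are these multiplied by $U_0(\sqrt{2\pi}\,a)^{1/2}$.

\begin{theorem}\label{th:master}
Let $f$ solve the linearized dynamics, where $z$ is $C^1$ and $f$ is a $C^1$ function of $t$ with values in the Schwartz class. Then, for all $n\ge0$,
\begin{equation}
\dot a_n+(1-\lambda_n)a_n=I_n
-\frac{\dot z}2\Bigl[\delta_{n1}+\sqrt n\,a_{n-1}-\sqrt{n+1}\,a_{n+1}\Bigr]
+\sum_{r\ge1}F_{n,n+2r}\,a_{n+2r}.
\label{eq:modes}
\end{equation}
If $\int U\,dx\ne0$ and $z(t)$ is the center of mass of $U$, then
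\begin{equation}
\dot z=2\,\frac{a_1+\sum_{n\ \rm odd}\sqrt{n!!/(n-1)!!}\;I_n}
{1+\sum_{n\ \rm even}\sqrt{(n-1)!!/n!!}\;a_n}.
\label{eq:speed}
\end{equation}
Here $a_{-1}=0$ and $(-1)!!=0!!=1$. Under the same regularity assumptions, both equations hold for the nonlinear network with $I$ replaced by $I+N(f)$.
\end{theorem}

These are the master equations. To apply them, take $I_{\rm ext}=\alpha G_{z_0(t)}$ with $\alpha>0$, and let $s=z_0-z$ be the lag. By Eq.~\eqref{eq:gen}, $I_n=\alpha e^{-s^2/8}(s/2)^n/\sqrt{n!}$. The \emph{first-order truncation} of~\cite{FWW} discards all modes with $n\ge2$. The center-of-mass condition then forces $a_1=0$, and the height $R=1+a_0$ and the position satisfy
\begin{equation}
\dot R=-\kappa(R-1)+\alpha e^{-s^2/8},\qquad
\dot z=\frac{\alpha s\,e^{-s^2/8}}{R}.
\label{eq:trunc}
\end{equation}
The first equation integrates to
\begin{equation}
R(t)=1+[R(0)-1]e^{-\kappa t}+\alpha\int_0^te^{-\kappa(t-t')-s(t')^2/8}\,dt'.
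\label{eq:R}
\end{equation}
The following three cases concern this truncated system, with $R(0)\ge1$.

\medskip
{\it 1) Following a stimulus at rest:}
By Eq.~\eqref{eq:R}, $1\le R\le R(0)+\alpha/\kappa$. For constant $z_0$ we have $\dot s=-\alpha se^{-s^2/8}/R$, so the lag tends monotonically to zero, and a taller bump moves more slowly.

If we set $R=1$ and add to $I_1$ a white noise $\eta$ with correlation $2T_n\delta(t-t')$, then $\dot z=-V'(z)+2\eta$ with $V=-4\alpha e^{-(z-z_0)^2/8}$. This is a diffusion with constant $D=4T_n$. Its probability flux $-V'P-DP'$ vanishes for the Boltzmann weight $P=e^{-V/D}$, which is not normalizable on the whole line.

\medskip
{\it 2) Following a stimulus at constant speed:}
Let $\dot z_0=v>0$. Replacing $R$ by its steady value at the current lag, as in~\cite{FWW}, leaves the fixed points unchanged and gives
\begin{equation}
\dot s=v-g(s),\qquad g(s)=\frac{\alpha s}{e^{s^2/8}+\alpha/\kappa}.
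\label{eq:lag}
\end{equation}
The sign of $g'$ is that of $\alpha/\kappa+(1-s^2/4)e^{s^2/8}$, which on $s\ge0$ decreases strictly from a positive value to $-\infty$. Hence $g$ rises to a single maximum $g_{\max}$ and then falls to zero. Comparison with $\alpha se^{-s^2/8}$, which peaks at $s=2$, gives
\[
\frac{2\alpha}{\sqrt e\,(1+\alpha/\kappa)}\le g_{\max}\le\frac{2\alpha}{\sqrt e}.
\]
In the original units, $g_{\max}\sim2\alpha a/(\tau\sqrt e)$ as $\alpha\to0$.

The sign of $v-g$ now determines the solutions of Eq.~\eqref{eq:lag}. For $v>g_{\max}$ the lag diverges. For $v<g_{\max}$ there are two fixed points $s_1<s_2$. The lag converges to $s_1$ if $s(0)<s_2$, and diverges if $s(0)>s_2$.

\medskip
{\it 3) Following a jump of the stimulus:}
Let the system be in its steady state when the stimulus jumps from $0$ to $z_0$ at $t=0$. The height is then given by Eq.~\eqref{eq:R} with $R(0)=1+\alpha/\kappa$, so $1\le R\le1+\alpha/\kappa$. Let $T$ be the time at which $|s|$ reaches a threshold $\theta\in(0,|z_0|)$. Separating variables gives $\alpha T=\int_\theta^{|z_0|}R\,e^{s^2/8}\,ds/s$, and therefore
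\[
1\le\frac{\alpha T}{\ln(|z_0|/\theta)}\le(1+\alpha/\kappa)\,e^{z_0^2/8}.
\]
For weak stimuli and small jumps this is the logarithmic law, which reads $T\sim(\tau/\alpha)\ln(|z_0|/\theta)$ in the original units.

\medskip
The discarded inputs $I_3,I_5,\dots$ are of the same order in $\alpha$ as $I_1$, so the truncation need not become exact as $\alpha\to0$. The identity~\eqref{eq:key} also supplies the left eigenfunction that determines the true limit.

\begin{proposition}\label{pr:full}
There are $\alpha_0,C>0$, depending only on $\kappa$, with the following property. Let $0<\alpha\le\alpha_0$, let $z_0$ be continuous on $[0,\infty)$, and let $U$ solve Eq.~\eqref{eq:model} with $I_{\rm ext}=\alpha G_{z_0(t)}$ and $U(\cdot,0)=AG$, where $|A-1|\le2\alpha/\kappa$. Then there is a $C^1$ function $z$ with $z(0)=0$ such that, with $s=z_0-z$,
\begin{equation}
\|U(\cdot,t)-G_{z(t)}\|\le C\alpha,\qquad
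\bigl|\dot z-\alpha s\,e^{-s^2/6}\bigr|\le C\alpha^2\qquad(t\ge0).
\label{eq:true}
\end{equation}
\end{proposition}

Here $z$ locates the bump through the first estimate, and need not be the center of mass. The allowed initial states include the free bump. They also include the steady bump under a stimulus at the origin, for which the implicit function theorem gives $A=1+\alpha/\kappa+O(\alpha^2)$.

The pull $\alpha se^{-s^2/6}$ has its maximum $v_*=\alpha\sqrt{3/e}$ at $s=\sqrt3$. Take $z_0=vt$. If $v>v_*+C\alpha^2$, then $\dot s$ is bounded below by a positive constant and the stimulus is lost. If $0\le v<v_*-C\alpha^2$, then $\dot s$ points inward at $s=\pm\sqrt3$, so $|s|\le\sqrt3$ for all time. In the original units, the threshold speed of the full network is thus
\[
\frac{\sqrt3\,\alpha a}{\tau\sqrt e}\,[1+O(\alpha)].
\]
The constant $2$ in $g_{\max}$ is therefore a feature of the truncation. The logarithmic law, in contrast, survives. For a jump with fixed $0<\theta<|z_0|$, Eq.~\eqref{eq:true} gives $\alpha T\to\int_\theta^{|z_0|}e^{s^2/6}\,ds/s$ as $\alpha\to0$, and this is within a factor $e^{z_0^2/6}$ of $\ln(|z_0|/\theta)$.

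In summary, the two Gaussian integrals that make the bump stationary also determine its entire linear theory. We have not addressed the convergence of the truncations as their order grows, which~\cite{FWW} supports by simulation. Proposition~\ref{pr:full} is asymptotic, and makes no claim about the particular stimulus strength used in those simulations.

The closest earlier work is that of Fung, Wong and Wu~\cite{FWW,FWW2}, which builds on the one-mode reduction of Wu, Hamaguchi and Amari~\cite{WHA}. The oscillator basis, the matrix~\eqref{eq:matrix}, the use of its triangular form, the master equations and the three applications are theirs. The later treatments known to us keep the expansion in matrix elements~\cite{FWW3,FWWW} or project a Gaussian ansatz on the first two modes~\cite{LCW}. Our contribution to these results is the shorter proof.

The tools are classical. The functions $E_w$ are the coherent states of the oscillator, whose use as generating functions is standard~\cite{Bargmann}, and $GE_w=G_w^2$ is a case of the Gaussian product rule. Proposition~\ref{pr:full} follows the known method of projecting on the adjoint null vector. This method was applied to stimulus-locked waves by Ermentrout, Jalics and Rubin~\cite{EJR} and to bumps by Kilpatrick and Ermentrout~\cite{KE}. We evaluate the projection for the present model and bound the error uniformly in time.

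\section*{Appendix: Mathematical Proofs}

\begin{proof}[Proof of Theorem~\ref{th:spec}]
The kernel of $F$ is square integrable, so $F$ is compact. In particular, it may be applied term by term to the series~\eqref{eq:gen}, which converges in $L^2$ for all $w$. This justifies the comparison of coefficients in Eq.~\eqref{eq:matrix}.

With respect to $\mathrm{span}(v_0,\dots,v_m)$ and its orthogonal complement, $F$ is block triangular. The first diagonal block is triangular with diagonal $\lambda_0,\dots,\lambda_m$. The second has norm $\varepsilon_m\to0$, by compactness. Outside the disc $|\lambda|\le\varepsilon_m$, the spectrum and the multiplicities are thus those of the first block. Letting $m\to\infty$ gives the spectrum. The four eigenfunctions are checked from
\[
Fv_0=(1-\kappa)v_0,\quad Fv_1=v_1,\quad
Fv_2=\tfrac12v_2-\tfrac{\sqrt2}4v_0,\quad
Fv_3=\tfrac14v_3-\tfrac{\sqrt6}8v_1 .
\]
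Since $1$ is an algebraically simple eigenvalue of a compact operator, $X=\mathrm{range}(F-1)$ is a closed invariant complement of $v_1$ carrying the rest of the spectrum. The spectral radius of $F|_X$ is $\max(1-\kappa,1/2)<1-\gamma$. Hence $\|F^j|_X\|\le C(1-\gamma)^j$, and summing the exponential series gives Eq.~\eqref{eq:decay}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:master}]
Pair the linearized Eq.~\eqref{eq:frame} with $v_n$ and integrate the transport term by parts. Eq.~\eqref{eq:matrix} and the ladder relation $2v_n'=\sqrt n\,v_{n-1}-\sqrt{n+1}\,v_{n+1}$, which is the expansion of $2\partial_xE_w=(w-\partial_w)E_w$, give Eq.~\eqref{eq:modes}.

For the velocity, put $M[h]=\int h\,dx/(2\sqrt\pi)$, so that $M[G]=1$. The center-of-mass condition is $M[xf]=0$. Convolution with $K$ preserves first moments and $G$ is even, so Eq.~\eqref{eq:F} gives $M[xFf]=2\sqrt2\,M[xGf]=2a_1$. Multiplying the linearized Eq.~\eqref{eq:frame} by $x$ and integrating, we obtain
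\begin{equation}
0=2a_1-\dot z\,(1+M[f])+M[xI].
\label{eq:moment}
\end{equation}
This is Eq.~\eqref{eq:speed} in closed form. Indeed, by Eq.~\eqref{eq:gen}, $M[E_w]=e^{w^2/2}$ and $M[xE_w]=2we^{w^2/2}$. Their Taylor coefficients give
\[
M[v_n]=\frac{\sqrt{n!}}{n!!}\quad(n\text{ even}),\qquad
M[xv_n]=\frac{2\sqrt{n!}}{(n-1)!!}\quad(n\text{ odd}),
\]
and zero for the other parity. Now insert $f=\sum a_nv_n$ and $I=\sum I_nv_n$ in Eq.~\eqref{eq:moment} and use $n!=n!!\,(n-1)!!$. Termwise integration is allowed because $f$, and hence $I$, is a Schwartz function, and the Hermite series of a Schwartz function converges in the Schwartz topology~\cite[Appendix to Sec.~V.3]{RS}. The same argument applies with $I+N(f)$ in place of $I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:full}]
Let $\ell=\sqrt{27/2}\;xG^2$. Since $G^2G_s=e^{-s^2/6}e^{-3(x-s/3)^2/4}$, we have
\begin{equation}
\ip\ell{G_s}=se^{-s^2/6},\qquad \ip{\ell'}G=1,
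\label{eq:ell}
\end{equation}
where the second identity is the derivative of the first at $s=0$. By Eqs.~\eqref{eq:key} and~\eqref{eq:gen},
\[
\ip\ell{FE_w}=2we^{-w^2/6}=\ip\ell{E_w}.
\]
Comparing coefficients shows that $\ell$ is orthogonal to the range of $F-1$. As this range has codimension one, $X=\ell^\perp$.

Below, $\alpha\le1$ and all constants depend only on $\kappa$. Young's inequality gives $\|K*h\|_{H^1}\le C\|h\|_{L^1}$, so $\Phi:L^2\to H^1$ is bounded and has bounded derivative. Thus $U$ exists for all $t\ge0$ as a $C^1$ curve in $H^1$. Since $\partial_tU+U$ is bounded in $H^1$, we have $\|U'\|\le C$ for all $t$.

Define $z$ by $z(0)=0$ and
\begin{equation}
\dot z=\frac{\ip\ell{\alpha G_s+N(f)}}{1+\ip{\ell'}f},\qquad
f=U(\cdot+z,t)-G,\quad s=z_0-z.
\label{eq:phase}
\end{equation}
As long as $\|f\|$ is below a fixed small $\varepsilon$, the right side is continuous in $t$, locally Lipschitz in $z$, and at most $C(\alpha+\|f\|^2)$ in absolute value. So $z$ exists at least that long.

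By Eqs.~\eqref{eq:ell} and~\eqref{eq:phase}, the forcing $h=\dot z\,(G+f)'+\alpha G_s+N(f)$ in Eq.~\eqref{eq:frame} is orthogonal to $\ell$, and so is $f(0)=(A-1)G$. Moreover $\|h\|\le C(\alpha+\|f\|^2)$, because $\|(G+f)'\|=\|U'\|$. Duhamel's formula and Eq.~\eqref{eq:decay} therefore give
\[
\mu(t)\le C_1\bigl(\alpha+\mu(t)^2\bigr),\qquad \mu(t)=\sup_{0\le t'\le t}\|f(t')\|,
\]
where we may take $C_1\ge2/\kappa$. Choose $\alpha_0$ with $4C_1^2\alpha_0<1$ and $2C_1\alpha_0<\varepsilon$. The continuous function $\mu$ starts below $2C_1\alpha$, and the inequality excludes the value $2C_1\alpha$. Hence $z$ exists and $\|f\|<2C_1\alpha$ for all $t\ge0$, which is the first estimate in Eq.~\eqref{eq:true}. Inserting it in Eq.~\eqref{eq:phase} gives the second, since $se^{-s^2/6}$ is bounded.
\end{proof}

\end{document}
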